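# Can a Neuron Learn with Spike-Timing-Dependent Plasticity from Adversarial but Jittered Spike Patterns?

Claude

*Autonomous unpublished manuscript*

**Legenstein, Naeger, and Maass (2005) showed that spike-timing-dependent plasticity (STDP) with teacher forcing can fail on specially constructed inputs, and left open whether such failures survive jitter of the spike times. We prove a convergence theorem for arbitrary jittered patterns. The neuron is a noise-free leaky integrate-and-fire neuron with dynamic synapses and bounded currents. It is trained in trials of length $L$, and each target weight is zero or maximal. An adversary chooses every pattern after seeing the past. Each spike is then displaced by independent noise with a Lipschitz log-density, such as Laplace noise of any scale $\sigma>0$. Suppose that the usual exponential window is narrow enough and slightly favors depression, and that the initial weights are small. Then, for a suitable learning rate and with high probability, the rounded weights reproduce the target spike train exactly in all but $O(\log T)$ of $T$ trials. With a faint potentiation tail added to the window, the bound is $e^{L/\sigma}\log T$ times a polynomial in the number of synapses and their inverse relative strength.**

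**Both costs are necessary for this class of neurons. No synapse-local rule avoids an exponential dependence on $L/\sigma$. For $n$ static synapses of strength $1/n$ and logistic jitter, the widest window with $m$ sign changes whose drift is correct on all inputs has width of order $n^{-1/m}$. Finally, if the neuron has membrane noise of known amplitude and input spikes rarely coincide, a narrow window with weight-dependent depression learns real-valued targets from any initial weights.**

## 1 Introduction

The perceptron convergence theorem makes no assumption about how the examples are distributed. Legenstein, Naeger, and Maass (2005) asked whether STDP has a comparable property when the output of the learning neuron is clamped to a target spike train. They refuted this spiking neuron convergence conjecture with a list of two input patterns. They then turned to Poisson inputs and a linear Poisson neuron, where the input correlations decide which targets can be learned. Their appendix B observes that the counterexample depends on an exact cancellation, which jitter would destroy.

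This leaves a basic question open. Does STDP need inputs that are nearly uncorrelated, or is it enough that single spikes are imprecisely timed? The first answer seems natural. Under teacher forcing a synapse receives no error signal and knows nothing of the other synapses. An irrelevant input can also be more strongly correlated with the output than a relevant one.

We show that imprecise timing is enough for a threshold neuron, provided the learning window is sufficiently narrow. Fix one input spike and consider the output that the target would produce without it. That output is independent of the spike's jitter, so it contributes almost equally to the two sides of a narrow window. If the synapse is relevant, however, its spike advances the next output spike by a definite fraction of the lag. This asymmetry does not vanish as the window shrinks.

Earlier analyses cover different ground. Drift equations for STDP have been developed mainly for linear Poisson neurons with stationary inputs (Kempter, Gerstner, & van Hemmen, 1999; Gütig, Aharonov, Rotter, & Sompolinsky, 2003). Dexheimer, Gaudlitz, and Schmidt-Hieber (2025) prove a convergence rate for an unsupervised timing rule that selects one input. The guarantees of Memmesheimer, Rubin, Ölveczky, and Sompolinsky (2014) hold for general patterns, but concern rules that use the learner's own errors. Ahmad, Ambrogioni, and van Gerven (2020) infer weights from spike times with a rule that is derived approximately and tested by simulation. We know of no earlier mistake bound for teacher-forced STDP on adversarial patterns.

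Several of our ideas have precedents.

- Separating synaptic effects from common input by their timescales underlies monosynaptic inference (Platkiewicz, Saccomano, McKenzie, English, & Amarasingham, 2021). Saccomano, McKenzie, Rotstein, and Amarasingham (2024) formulate this with counterfactual spike trains and take the separation as a statistical assumption.
- Guerguiev, Kording, and Richards (2020) estimate weights from a discontinuity at the firing threshold.
- The response of a low-noise threshold neuron is known to follow the derivative of the postsynaptic potential (see Herrmann & Gerstner, 2001).
- Randomly perturbed worst-case inputs are the subject of smoothed analysis (Spielman & Teng, 2004; Haghtalab, Roughgarden, & Shetty, 2021).

Section 2 specifies the models. Section 3 shows that without noise every local rule can fail. Section 4 proves the main theorem, for bimodal targets and jittered inputs, and section 5 determines how narrow the window must be. Section 6 treats real-valued targets, for which membrane noise is needed.

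## 2 Models for the Neuron, Its Inputs, and the Learning Rule

A trial lasts from time $0$ to $L$. The potential starts at $0$ and obeys

$$dV=(-\alpha V+I(t))\,dt+\varsigma\,dW,\qquad 
I(t)=I_0(t)+\sum_{i=1}^n w_i\sum_{j:\,0<t_{ij}\le t}a_{ij}\,e^{-\beta(t-t_{ij})}. \tag{2.1}$$

Here $\alpha,\beta\ge0$ and $W$ is a Brownian motion. We take $\varsigma=0$ until section 6. When $V$ reaches $1$, the neuron fires, and $V$ is reset to $0$ and held there for a time $T_{\rm ref}>0$. The bounded current $I_0$ collects all nonplastic input, including inhibition.

Input line $i$ carries a train $S_i=\{t_{ij}\}$ of at most $k$ spikes per trial. A static synapse has $a_{ij}=1$. For a dynamic synapse, $a_{ij}$ is given by the model of Markram, Wang, and Tsodyks (1998), with release probability $U_i\in(0,1)$ and time constants $D_i,F_i$ (see appendix A). Synapses start each trial at rest. Spikes outside $(0,L]$ affect neither the current nor the synaptic state.

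A *target* is a neuron of this kind with weights $\mathbf w^*$, and $S$ denotes its output. It is *bimodal* if $w_i^*=\bar w_i$ for $i$ in some set $M$ and $w_i^*=0$ otherwise, where $\bar w_i>0$ is the maximal weight. The learner receives the same input as the target, and its output is clamped to $S$. Write $w_i=z_i\bar w_i$. For a window $A$ and a learning rate $\eta$, the update after each trial is

$$z_i\leftarrow \text{clip}_{[0,1]}(z_i+\eta X_i),\qquad X_i=\sum_{t\in S_i}\sum_{s\in S}A(s-t). \tag{2.2}$$

A trial is a *mistake* if the unclamped neuron, with each $z_i$ rounded to $0$ or $1$ before that trial, would produce an output different from $S$. Line $i$ is *involved* in a trial if $0<s-t\le L$ for some $t\in S_i$ and $s\in S$.

A *pattern* consists of $I_0$ and of nominal spike times. An adversary chooses it with full knowledge of the target and of all earlier trials. Every input spike is then displaced by an independent *jitter* $\xi$ with density $g$. We call $g$ *$\sigma$-smooth* if $g>0$ and $\ln g$ is Lipschitz with constant $1/\sigma$. The Laplace density $e^{-|\xi|/\sigma}/2\sigma$ is an example. Legenstein et al. (2005) used Laplace jitter to generate their correlated inputs.

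## 3 A Counterexample for All Local Learning Rules

Call a learner *local* if it sets each synapse on or off according to a possibly randomized function of the trains $S_i$ and $S$ in earlier trials. Rule 2.2 with rounding is local for every window.

**Proposition 1.** *Let $\alpha=\beta=0$, and let there be three static synapses of maximal weight $1/L$. Let the jitter have any distribution, and put $p_0=\Pr(|\xi|\ge L/16)$. For every local learner and every $T\le1/(10p_0)$, there are a bimodal target and a distribution of patterns for which the expected number of the first $T$ trials with a missing or spurious spike is at least $T/20$.*

Without jitter $p_0=0$, so mistakes grow linearly with $T$. For Laplace jitter the bound is of order $e^{L/16\sigma}$.

**Proof.** Scale time so that $L=16$, and take $I_0=0$. One input spike cannot make the neuron fire. Two spikes at times $x,y>0$ with $x+y<16$ produce exactly one output spike, at time $8+(x+y)/2$.

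Let $\xi_1,\dots,\xi_5$ be independent copies of the jitter. In each of two tasks, a trial is positive or negative with probability $1/2$.

- *Task 1, $M=\{1,2\}$.* In a positive trial, lines 1 and 2 have nominal times $3+\xi_3$ and $5+\xi_4+\xi_5-\xi_3$, and jitters $\xi_1,\xi_2$. In a negative trial only line 1 fires, with nominal time $3$.
- *Task 2, $M=\{2,3\}$.* In a positive trial, the three lines have nominal times $3+\xi_1$, $2+\xi_2$, and $6+\xi_1$, and jitters $\xi_3,\xi_4,\xi_5$. In a negative trial, line 1 has nominal time $3$, and one of the other lines, chosen uniformly, has nominal time $5$.

If all $|\xi_j|<1$, a positive trial of either task shows synapse 1 an input at $3+\xi_1+\xi_3$ and an output at $12+(\xi_1+\xi_2+\xi_4+\xi_5)/2$. Negative trials look alike to it as well. Its histories in the two tasks are therefore within total variation distance $5p_0T\le1/2$. Hence, before each trial,

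$$\Pr\nolimits_1(\text{synapse 1 is off})+\Pr\nolimits_2(\text{synapse 1 is on})\ge1/2 .$$

If it is off in task 1, a spike is missed with probability at least $(1-5p_0)/2\ge1/4$. Suppose it is on in task 2. If both other synapses are off, the same bound applies. Otherwise a spurious spike occurs in a negative trial with probability at least $(1-2p_0)/4\ge1/5$. The expected numbers of errors in the two tasks thus sum to at least $T/10$. ∎

## 4 A Convergence Theorem for STDP: Worst-Case Patterns with Jitter

Fix a number $\bar I\ge\sup|I_0|+k\sum_i\bar w_i$ that is valid for all patterns, and define

$$\rho=\min\Big\{\frac1{2\bar I},\ \frac1{2(\alpha+\beta)},\ L\Big\},\qquad \gamma=\frac{q\min_i\bar w_i}{4\bar I}. \tag{4.1}$$

Here $q=1$ for static synapses, and $q=\min_iU_i(1-U_i)^{k^2}e^{-\rho/D_i}$ for dynamic ones. The number $\gamma\le1/4$ compares the weakest synapse with the total drive. It plays the part of the margin in the perceptron theorem, but it depends on the inputs only through the bounds $\bar I$ and $k$.

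We use the exponential window

$$A(u)=\begin{cases}e^{-u/\tau},&u>0,\\ -(1+\gamma/2)\,e^{u/\tau},&u\le0,\end{cases}
\qquad \tau\le\min\Big\{\frac{\gamma\sigma}{64},\ \frac{\rho}{2\ln(64/\gamma)}\Big\}. \tag{4.2}$$

The window *with tail* is obtained by adding $\lambda=\gamma\tau e^{-L/\sigma}/(256\sigma)$ on the interval $(0,L]$.

**Theorem 1.** *Let $\varsigma=0$, let the jitter be $\sigma$-smooth, and let $A$ be the window 4.2, with or without tail. Fix $T$ and $\delta\in(0,1/2]$, and put $\Gamma=240k\gamma^{-1}\ln(nT/\delta)$. For every bimodal target, every adversary, every $\eta>0$, and all initial weights, the following hold with probability at least $1-\delta$.*

*(a) Let $N_i(\ell)$ count the trials among the first $\ell$ in which line $i$ is involved. For all $i$ and all $\ell\le T$,*

$$|z_i(\ell)-z_i^*|\le\eta\Gamma+\max\Big\{0,\ |z_i(0)-z_i^*|-\frac{\eta\gamma A(L)}{32}N_i(\ell)\Big\}.$$

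*(b) If all $z_i(0)<1/4$ and $\eta=1/(4\Gamma)$, the first $T$ trials contain at most $n\lceil128\,\Gamma/(\gamma A(L))\rceil$ mistakes. For the window with tail this is at most*

$$C\,\frac{nk\,\sigma}{\gamma^3\tau}\,e^{L/\sigma}\ln\frac{nT}{\delta}, \tag{4.3}$$

*where $C$ is an absolute constant.*

If the maximal weights are of order $1/n$ and the other parameters are fixed, one can take $\gamma$ and $\tau$ of order $1/n$. The bound 4.3 is then $O(n^5\ln(nT/\delta))$. The tail matters only for speed. Without it, an input that fires long before the output is potentiated by an exponentially small amount.

The theorem also applies when STDP modulates release probabilities, with $z_i$ the ratio of $U_i$ to its maximum. The bimodal targets are the same, and the clamped update does not depend on what $z_i$ controls.

Small initial weights are assumed in (b) because no pair-based rule can change a synapse that fires only while the target is silent. When there is no such synapse, the whole weight vector is learned from any starting point.

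**Corollary 1.** *In the setting of theorem 1, let a finite list of patterns be presented cyclically with fresh jitter. Suppose that every line has a spike in some pattern on which the target fires with positive probability. For every $\varepsilon>0$ there are $c',C'>0$ with the following property. From any initial weights, with probability tending to $1$ as $\eta\to0$, we have $\max_i|z_i(\ell)-z_i^*|\le\varepsilon$ throughout $C'/\eta\le\ell\le e^{c'/\eta}$.*

In the counterexample of Legenstein et al. (2005), all three lines fire in the positive pattern, so their list is of this kind.

**4.1 The Effect of a Single Input Spike.** Fix all inputs of a trial and single out a spike of line $i$ at time $t$. Let $S^0$ be the target's output when this spike is deleted.

**Lemma 1.**

*(i) Every output spike is preceded by a time of at least $\rho$ of uninterrupted integration. In particular, output spikes are at least $\rho$ apart.*

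*(ii) The trains $S$ and $S^0$ agree on $(-\infty,t]$. If $i\notin M$, then $S=S^0$.*

*(iii) If $i\in M$ and $t+u\in S^0$ with $0<u<\rho$, then $S$ has a spike in $(t,\,t+u/(1+\gamma)]$.*

*(iv) Switching off any synapses of $M$ that are not involved leaves $S$ unchanged.*

**Proof.** Since $|I|\le\bar I$, we have $|\alpha V|\le\bar I$ and $|\dot V|\le2\bar I$. This gives (i). Statement (ii) follows from causality and the continuity of $V$ between resets.

For (iii), let $\kappa(v)=\int_0^ve^{-\alpha(v-y)-\beta y}dy$ be the postsynaptic potential. For $v\le\rho$,

$$\kappa'(v)=e^{-\beta v}-\alpha\kappa(v)\ge1-(\alpha+\beta)v\ge1/2 .$$

By (i), the neuron without the spike integrates throughout $[t,t+u]$, and $t>0$. Its potential therefore satisfies $V^0(t+v)\ge1-2\bar I(u-v)$ for $0\le v\le u$.

Let $J(y)$ be the amount by which the spike increases the sum of the amplitudes $a_{ij}$ up to time $t+y$. Then $J\ge q$ on $[0,\rho]$. This is obvious for static synapses and is shown in appendix A for dynamic ones. Until the neuron fires,

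$$V(t+v)-V^0(t+v)=\bar w_i\int_0^v\kappa'(v-y)J(y)\,dy\ge\bar w_iqv/2\ge2\bar I\gamma v .$$

The two lower bounds sum to $1$ at $v=u/(1+\gamma)$, which proves (iii).

For (iv), a line that is not involved has no spike strictly between time $0$ and the last output spike. Removing it changes nothing up to that spike. Afterward, or throughout the trial if $S$ is empty, it can only lower the potential. ∎

**4.2 Windows with a Margin.** Let $A$ be bounded, and nonnegative and nonincreasing on $(0,\infty)$. Define

$$\hat A(u)=\begin{cases}A(u),&u\le0,\\ A(u/(1+\gamma)),&0<u<\rho,\\ 0,&u\ge\rho.\end{cases}$$

**Definition 1.** *Such a window has margin $\theta\in(0,1]$ if every function $f(u)=g(x-u)$, $x\in\mathbb R$, satisfies*

$$\int Af\le-\theta\int|A|f\qquad\text{and}\qquad\int\hat Af\ge\theta\int|\hat A|f .$$

This condition involves neither the target nor the patterns. Nevertheless it fixes the sign of the drift for all of them. Put $y_i=1$ for $i\in M$ and $y_i=-1$ otherwise, and let $Q_i=\sum_{t\in S_i}\sum_{s\in S}|A(s-t)|$.

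**Lemma 2.** *If $A$ has margin $\theta$, then $\mathbb E[y_iX_i]\ge\theta\,\mathbb E[Q_i]$ for every bimodal target, every pattern, and every $i$.*

**Proof.** Take one spike of line $i$, with nominal time $x$ and actual time $t$. Condition on all other jitters. Then $S^0$ is fixed, and for each $s\in S^0$ the lag $s-t$ has density $f_s(u)=g(s-x-u)$.

If $i\notin M$, then $S=S^0$, and so

$$\mathbb E\sum_{s\in S}(A+\theta|A|)(s-t)=\sum_{s\in S^0}\int(A+\theta|A|)f_s\le0 .$$

If $i\in M$, then for every value of $t$,

$$\sum_{s\in S}(A-\theta|A|)(s-t)\ge\sum_{s\in S^0}(\hat A-\theta|\hat A|)(s-t).$$

Indeed, the terms with $s\le t$ agree by lemma 1(ii). On the left, all later terms are nonnegative. On the right, at most one later term is nonzero, by (i). By (iii) and the monotonicity of $A$, it is dominated by a term on the left. The right side has expectation $\sum_{s\in S^0}\int(\hat A-\theta|\hat A|)f_s\ge0$.

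Summing over the spikes of line $i$ completes the proof. ∎

**4.3 From Drift to Convergence.** We use the following standard martingale bound.

**Lemma 3.** *Let $Y_1,\dots,Y_T$ be adapted, with $|Y_\ell|\le1/\mu$ and $\mu\,\mathbb E[Y_\ell^2\mid\text{past}]\le\mathbb E[Y_\ell\mid\text{past}]$. With probability at least $1-Te^{-\mu\Gamma}$, every sum of consecutive terms exceeds $-\Gamma$.*

**Proof.** Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the process $\exp(-\mu\sum_{j=a}^\ell Y_j)$ is a supermartingale for each $a$. Apply the maximal inequality for nonnegative supermartingales, and sum over $a$. ∎

**Proposition 2.** *Suppose that $A$ has margin $\theta$, that $A(L)>0$, and that always $Q_i\le B$. Put $\Gamma=5B\theta^{-1}\ln(nT/\delta)$. With probability at least $1-\delta$, for all $i$ and all $\ell\le T$,*

$$|z_i(\ell)-z_i^*|\le\eta\Gamma+\max\{0,\ |z_i(0)-z_i^*|-\tfrac12\eta\theta A(L)N_i(\ell)\}. \tag{4.4}$$

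*If also all $z_i(0)<1/4$ and $\eta=1/(4\Gamma)$, then on this event there are at most $n\lceil8\Gamma/(\theta A(L))\rceil$ mistakes.*

**Proof.** In each trial put $Y=y_iX_i-\theta Q_i/2$. Then $|Y|\le\frac32Q_i$, so $Y^2\le\frac94BQ_i$. Given the past and the pattern, lemma 2 yields $\mathbb EY\ge\frac\theta2\mathbb EQ_i$. Hence lemma 3 applies with $\mu=\theta/(5B)$. With probability at least $1-\delta$, for every line and every block of consecutive trials,

$$\sum y_iX_i\ge\frac\theta2\sum Q_i-\Gamma. \tag{4.5}$$

The distance $\Delta_\ell=|z_i(\ell)-z_i^*|$ satisfies $\Delta_\ell\le\max\{0,\Delta_{\ell-1}-\eta y_iX_i(\ell)\}$. By induction,

$$\Delta_\ell\le\max\Big\{\Delta_0-\eta\sum_{j=1}^\ell y_iX_i(j),\ \max_{2\le a\le\ell+1}\Big(-\eta\sum_{j=a}^\ell y_iX_i(j)\Big)\Big\}.$$

Now insert inequality 4.5, and note that $Q_i\ge A(L)$ whenever line $i$ is involved. This gives inequality 4.4.

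Under the additional assumptions, every $z_i$ with $i\notin M$ stays below $1/2$. By lemma 1(iv), a mistake then requires an involved line $i\in M$ whose weight is rounded to $0$. By inequality 4.4, this is impossible once $N_i\ge8\Gamma/(\theta A(L))$. Each mistake increases $N_i$ for such a line, and the count follows. ∎

Only the clipping makes it necessary to consider all blocks. If $z_i$ is an unclipped internal variable and the synapse is on when $z_i>1/2$, blocks that start at the first trial suffice. The mistake bound then holds for an infinite sequence of trials, with $\ln(n/\delta)$ in place of $\ln(nT/\delta)$.

**Proof of Theorem 1.** Every $f$ in definition 1 satisfies $e^{-|u|/\sigma}\le f(u)/f(0)\le e^{|u|/\sigma}$. Put $x=\tau/\sigma\le\gamma/64$, and measure integrals in units of $\tau f(0)$. The tail contributes between $0$ and $\lambda\sigma e^{L/\sigma}/\tau=\gamma/256$ to each integral. Using $e^{-\rho/2\tau}\le\gamma/64$, we obtain

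$$\int Af\le\frac1{1-x}-\frac{1+\gamma/2}{1+x}+\frac\gamma{256}\le-\frac\gamma4,$$

$$\int\hat Af\ge\frac{(1+\gamma)(1-e^{-\rho/2\tau})}{1+2x}-\frac{1+\gamma/2}{1-x}\ge\frac\gamma4 .$$

Both $\int|A|f$ and $\int|\hat A|f$ are at most $4$. So $A$ has margin $\gamma/16$.

By lemma 1(i), one input spike contributes at most $(2+\gamma/2)/(1-e^{-\rho/\tau})+\lambda L/\rho\le3$ to $Q_i$. Apply proposition 2 with $B=3k$ and $\theta=\gamma/16$. For the bound 4.3, use $A(L)\ge\lambda$. ∎

**Proof of Corollary 1.** Take a spike of line $i$ in a pattern on which the target fires with positive probability. If $S^0$ is nonempty with positive probability, then, since $g>0$, the spike lands less than $\rho$ before a spike of $S^0$ with positive probability. The line is then involved, by lemma 1. Otherwise $S^0$ is almost surely empty. In that case the spike lies in $(0,L]$ and precedes the output whenever the target fires.

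Thus line $i$ is involved with a fixed positive probability in each cycle, independently across cycles. By the law of large numbers, the maximum in theorem 1(a) vanishes for all $\ell\ge C'/\eta$, with probability tending to $1$. Take $T=1/\delta=\lceil e^{c'/\eta}\rceil$, with $c'$ so small that $\eta\Gamma\le\varepsilon$ for small $\eta$. ∎

## 5 How Narrow Must the Learning Window Be?

The window 4.2 has width of order $\gamma\sigma$. We now show that this order cannot be improved with a single sign change, and that each further sign change improves the exponent. Define

$$\operatorname{width}(A)=\int_0^\sigma|A(u)|\,du\Big/\sup_{u>0}|A(u)| ,$$

with $0/0=0$. A window has at most $m$ sign changes if $A(u)\prod_l(u-v_l)$ has constant sign for some set of at most $m$ points $v_l$.

In this section the jitter is logistic with scale $4\sigma$. This density is $\sigma$-smooth and satisfies

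$$|g^{(m)}|\le m!\,\sigma^{-m}g\qquad(m\ge1). \tag{5.1}$$

To see this, note that at scale $1$ the density $g(x)=1/(4\cosh^2(x/2))$ obeys $|g(x+z)|\le e\,g(x)/\cos^2(1/2)\le4g(x)$ for complex $|z|\le1$. Then apply Cauchy's estimate and rescale.

**Theorem 2.** *Let $\varsigma=0$, let the jitter be logistic with scale $4\sigma$, and let $m\ge1$.*

*(a) For every $\tau\le\min\{\rho,\ \sigma\gamma^{1/m}/512\}$ there is a window with at most $m$ sign changes and width at least $\tau/4$ that has a positive margin. With this window, proposition 2 gives the mistake bound 4.3, with $C^m$ in place of $C$.*

*(b) Consider $n$ static synapses of maximal weight $1/n$, with $k=1$, $\bar I=8/L+\alpha+1$, and $n\ge n_0$. Let $A$ be any bounded window with at most $m$ sign changes and $\operatorname{width}(A)>C_0n^{-1/m}$. Then for some bimodal target, some pattern, and some line, $\mathbb E[y_iX_i]<0$. The constants $n_0$ and $C_0$ depend only on $\alpha,\beta,L,T_{\rm ref}$, and $\sigma$.*

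For the neuron in (b), $\gamma=1/(4\bar In)$ and $\rho$ is constant. The two parts therefore match up to a factor that is independent of $n$ and $m$. The largest usable width is of order $1/n$ for a biphasic window and $1/\sqrt n$ for a triphasic one. A sufficiently small width independent of $n$ requires, and is attained with, $\Theta(\log n)$ sign changes.

**5.1 Construction of Wide Windows.** We give the window vanishing moments, as one does for higher-order kernels in statistics (Tsybakov, 2009).

**Proof of Theorem 2(a).** Let $\ell_j(u)$ be the Legendre polynomial of degree $j$ evaluated at $2u+1$, and put

$$P(u)=-\sum_{j<m}(2j+1)\,\ell_j(u)\int_0^1(1-v)\,\ell_j(v)\,dv .$$

We have $|\ell_j|\le1$ on $[-1,0]$ and $|\ell_j|\le6^j$ on $[0,1]$. Hence $|P|\le m^26^{m-1}/2\le\Lambda/2$ on $[-1,0]$, where $\Lambda=24^{m-1}$.

Let $A^\circ(u)$ equal $P(u/\tau)$ on $(-\tau,0]$, equal $1-u/\tau$ on $(0,\tau]$, and vanish elsewhere. By orthogonality, $A^\circ$ integrates to zero against every polynomial of degree less than $m$. With $\lambda$ as in section 4, set

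$$A=A^\circ-\frac\gamma{32}\mathbf 1_{(-\tau,0]}+\lambda\mathbf 1_{(0,L]} .$$

This window has at most $m$ sign changes and width at least $\tau/4$.

Let $f$ be as in definition 1. On $[-2\tau,2\tau]$ we have $f(0)/2\le f\le2f(0)$. Taylor's theorem and inequality 5.1 give

$$\Big|\int A^\circ f\Big|\le2\Lambda(\tau/\sigma)^m\tau f(0)\le\gamma\tau f(0)/256 .$$

Measure integrals in units of $\gamma\tau f(0)$. The constant depression subtracts between $1/64$ and $1/16$, and the tail adds between $0$ and $1/256$. Replacing $u$ by $u/(1+\gamma)$ raises $A^\circ(u)$ by at least $\gamma u/2\tau$ on $(0,\tau)$ and lowers it nowhere, which adds at least $1/8$. Therefore $\int Af\le-1/128$ and $\int\hat Af\ge1/32$.

Both absolute integrals are at most $4\Lambda\tau f(0)$, so $A$ has margin $\gamma/(512\Lambda)$. Lemma 1(i) gives $Q_i\le2k\Lambda$, and proposition 2 applies. ∎

**5.2 Failure of Wider Windows.** For $s_0\in[L/2,3L/4]$ and $r\in[L/8,L/4]$, let

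$$h(t)=\max\{0,\ 1-|t-s_0|/r\},\qquad I_0=h'+\alpha h .$$

This background alone makes the neuron fire at $s_0$. Add one input spike at time $t=s_0-u$, through a static synapse of small weight $w$. If $0<u<s_0$, the neuron now fires at the lag $v$ determined by

$$u=\psi(v):=v+rw\,\kappa(v). \tag{5.2}$$

The map $\psi$ is increasing for small $w$, because $|\kappa'|\le1$. For all other $u$ the neuron fires at $s_0$. There is no second spike. After the reset, $V$ stays at or below $h+w\kappa(\cdot-t)$, which reaches $1$ only within $rwL$ of $s_0$, and $2rwL<T_{\rm ref}$ for small $w$.

**Proof of Theorem 2(b).** Assume that $\mathbb E[y_iX_i]\ge0$ for all targets and patterns. We bound the width of $A$. Scale time so that $4\sigma=1$. Then $g=G'$, where $G(v)=e^v/(1+e^v)$. Below, $C$ denotes constants that depend only on the parameters listed in the theorem.

*Step 1: the smoothed window is almost zero.* Take $w=1/n$, $r=L/4$, and $s_0$ uniform on $[L/2,3L/4]$. Give line 1 a spike with nominal time $s_0-x$, and keep the other lines silent. Then $u$ has density $g(u-x)$ and is independent of $s_0$. If $1\notin M$, the mean update is

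$$H(x)=\int A(v)\,g(v-x)\,dv\le0 .$$

Let $p(u)=\Pr(s_0>u)$. If $1\in M$, the substitution 5.2 shows that the mean update is

$$H(x)+\int_0^\infty A(v)\big[p(\psi(v))\,g(\psi(v)-x)\,\psi'(v)-p(v)\,g(v-x)\big]dv\ge0 .$$

The bracket vanishes for $v\ge L$. For $v<L$ it is at most $Cw\,g(v-x)$ in absolute value, since $p$ and $\ln g$ are Lipschitz and $|\psi(v)-v|+|\psi'(v)-1|\le Cw$. With $Z=\int_0^\infty|A|g$, we conclude that

$$|H(x)|\le CwZ\qquad(0\le x\le\ln2). \tag{5.3}$$

We may assume $Z>0$, since otherwise the width is zero.

*Step 2: a test function with the signs of $A$.* This step is the classical sign-matching argument of total positivity (Karlin, 1968), with explicit constants. Let $v_1,\dots,v_{m'}$, $m'\le m$, be the sign changes. Put $y=e^v$, $y_l=e^{v_l}$, and $b_j=1+j/(m'+1)$ for $0\le j\le m'+1$. Partial fractions give

$$\Phi(v):=\frac{y\prod_l\frac{y-y_l}{1+y_l}}{\prod_j(y+b_j)}=\sum_jc_j\,G(v-\ln b_j),$$

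where

$$\sum_jc_j=0,\qquad |c_j|\le\frac{2^{m'}(m'+1)^{m'+1}}{j!\,(m'+1-j)!} .$$

Thus $\sum_j|c_j|\le(4e)^{m'+1}$ and $\int A\Phi=-\sum_jc_j\int_0^{\ln b_j}H(x)\,dx$. On the other hand, $A\Phi$ has constant sign, and $y+b_j\le2(1+y)$ implies

$$|\Phi(v)|\ge2^{-m'-2}g(v)\prod_l|G(v)-G(v_l)| .$$

Together with inequality 5.3, this yields

$$\int_0^\infty\frac{|A|g}{Z}\prod_l|G-G(v_l)|\le C^{m+1}w. \tag{5.4}$$

*Step 3: the window is concentrated.* Let $v$ be random with density $|A|g/Z$ on $(0,\infty)$. Then $G(v)$ has density at most $1/\omega$, where $\omega=Z/\sup_{u>0}|A(u)|\le1/2$. Consequently $\mathbb E\ln|G(v)-a|\ge\ln(\omega/2e)$ for every $a$, the extreme case being the uniform law centered at $a$. By Jensen's inequality, the left side of inequality 5.4 is at least $(\omega/2e)^{m'}\ge(\omega/2e)^m$. So $\omega\le Cw^{1/m}$. Finally, $\operatorname{width}(A)\le\omega/g(\sigma)$. ∎

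## 6 Targets with Real-Valued Weights

For a noise-free neuron, the restriction to bimodal targets cannot simply be dropped. Equation 5.2 depends on $r$ and $w$ only through their product. The weight $w$ with $r=L/8$ and the weight $w/2$ with $r=L/4$ give the same output for every input time. No local rule can tell them apart, whatever the jitter.

Membrane noise of known amplitude removes this ambiguity. It is known that the linear response of a stationary white-noise neuron decays like the inverse square root of the frequency (Brunel, Chance, Fourcaud, & Abbott, 2001). Lemma 4 below is a time-domain form of this fact that requires neither stationarity nor weak input.

Let $\varsigma>0$, and let the weights range over $[-\bar w,\bar w]$. For an input spike at time $t$, put

$$X^+(t)=\sum_{s\in S,\,s>t}e^{-(s-t)/\tau},\qquad X^-(t)=\sum_{s\in S,\,s\le t}e^{-(t-s)/\tau}.$$

We let depression grow with the amplitude $w_ia_{ij}$ of the synaptic current, in the manner of van Rossum, Bi, and Turrigiano (2000):

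$$w_i\leftarrow\text{clip}_{[-\bar w,\bar w]}(w_i+\eta X_i),\qquad X_i=\sum_j\Big[X^+(t_{ij})-\Big(1+\frac{\sqrt{2\tau}}{\varsigma}w_ia_{ij}\Big)X^-(t_{ij})\Big]. \tag{6.1}$$

The adversary now chooses the actual inputs, possibly at random, independently of the noise in the present trial. We make three assumptions.

1. All input spikes lie in $[d,L-d]$, for a fixed $d>0$.
2. The target's current $|I|$, the background $|I_0|$, and the Lipschitz constant of $I_0$ are at most $\bar I$.
3. Given the earlier trials and the set of lines that fire, each line has probability at most $\tau^{1/4}$ of having a spike within $\sqrt\tau$ of another input spike.

For small $\tau$, the third assumption holds for every finite list of patterns without exactly coincident spikes. It also holds for arbitrary patterns under independent jitter with a bounded density, since the probability is then at most $2nk^2\sqrt\tau\,\sup g$.

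**Theorem 3.** *Under these assumptions there are $c,C>0$, depending only on $\alpha,\beta,\varsigma,L,d,T_{\rm ref},k,\bar I,\bar w$, and $\min_iU_i$, with the following property. Let $\varepsilon\in(0,1)$, $\delta\in(0,1/2]$, $\tau\le c\varepsilon^4$, and $\eta\le c\varepsilon^2\sqrt\tau/\ln(2nT/\delta)$. For every target $\mathbf w^*\in[-\bar w,\bar w]^n$ and all initial weights, with probability at least $1-\delta$, we have $|w_i-w_i^*|\le\varepsilon$ for every $i$ and after every trial $\ell\le T$ by which line $i$ has fired in at least $C/(\eta\varepsilon\tau^{3/2})$ trials.*

Once all weights are within $\varepsilon$, the output distributions of learner and target are close on every input. By Girsanov's theorem and Pinsker's inequality, their total variation distance is at most $nk\varepsilon\sqrt L/(2\varsigma)$.

The proof rests on the following lemma, which is proved in appendix B.

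**Lemma 4.** *Let the current be deterministic with $|I|\le\bar I$, and let $t\in[d,L-d]$. The firing rate $\nu$ is bounded, $\nu(t)\ge c>0$, and, uniformly as $\tau\to0$,*

$$\mathbb EX^-(t)=\tau\nu(t)+O(\tau^{5/4}),$$

$$\mathbb E[X^+(t)-X^-(t)]=\frac{2\nu(t)}\varsigma\int_{|s|\le\sqrt\tau}I(t+s)K(s)\,ds+O(\tau^{7/4}).$$

*The kernel $K$ depends only on $\tau$ and satisfies*

$$\int_{\mathbb R}K=0,\quad\int_0^\infty K=\frac{\tau^{3/2}}{\sqrt2},\quad\int_{\mathbb R}|K|=O(\tau^{3/2}),\quad\int_{|s|>\sqrt\tau}|K|=O(\tau^{7/4}).$$

Thus a balanced narrow window measures the jump of the current at time $t$. The rest of the input enters only through the factor $\nu(t)$, and the depression term of rule 6.1 carries the same factor.

**Proof of Theorem 3.** If no other input spike lies within $\sqrt\tau$ of $t=t_{ij}$, then for $|s|\le\sqrt\tau$,

$$I(t+s)=I(t-)+w_i^*a_{ij}\mathbf 1_{s\ge0}+O(\sqrt\tau).$$

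By lemma 4, the mean contribution of this spike to $X_i$ is

$$\frac{\sqrt2}\varsigma\tau^{3/2}\nu(t)\,a_{ij}(w_i^*-w_i)+O(\tau^{7/4}).$$

For any other spike the same formula holds with error $O(\tau^{3/2})$. So by assumption 3, in a trial in which line $i$ fires,

$$\mathbb EX_i=\frac{\sqrt2}\varsigma\tau^{3/2}\,\bar\nu\,(w_i^*-w_i)+O(\tau^{7/4}),\qquad\bar\nu=\mathbb E\sum_ja_{ij}\nu(t_{ij}).$$

Here $\bar\nu$ is bounded below, because $a_{i1}$ equals $U_i$ or $1$. Also $|X_i|=O(1)$ by refractoriness, and $\mathbb EX_i^2=O(\tau)$ since $\nu$ is bounded.

Let $\chi$ indicate that line $i$ fires and that the trial starts with error $w_i-w_i^*\ge\varepsilon/2$. If $c$ is small, then $\mathbb E[-X_i]\ge2\zeta$ when $\chi=1$, where $\zeta=c_1\varepsilon\tau^{3/2}$. Lemma 3 applies to $Y=\chi(-X_i-\zeta)$ with $\mu=c_2\varepsilon\sqrt\tau$ and $\Gamma=\mu^{-1}\ln(2nT/\delta)$. For small $c$, both $\eta\Gamma$ and every single update are at most $\varepsilon/4$.

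Consider a maximal run of trials that each start with error at least $\varepsilon/2$. During the run, clipping can only lower the error. So the error grows by at most $\varepsilon/4-\eta\zeta N$, where $N$ counts the trials of the run so far in which the line fired. A run that begins after the first trial begins with error below $3\varepsilon/4$, so its error stays at most $\varepsilon$. In a run that begins at the first trial, the error is at most $\varepsilon$ once $N\ge2\bar w/(\eta\zeta)$. A trial outside all runs ends with error below $3\varepsilon/4$.

Negative errors are treated in the same way. A union bound over lines and signs completes the proof. ∎

## 7 Discussion

What teacher-forced STDP can learn from worst-case inputs depends on where there is noise. With no noise at all, every local rule fails on some task. With smooth jitter on the inputs, a narrow window learns every bimodal target of a deterministic integrate-and-fire neuron, in the sense of a mistake bound that is independent of the input correlations. With membrane noise of known amplitude and few coincident inputs, it also learns real-valued weights.

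This does not conflict with the separability criterion of Legenstein et al. (2005), which concerns a linear Poisson neuron and a given window. Our argument uses the threshold, and it chooses the window narrow compared with the jitter.

The results have clear limits. The windows that we need are far narrower than measured ones. Theorem 2 shows that this is not an artifact of the proof: under logistic jitter, no fixed biphasic window works on all inputs as the synapses become weak. We assume exact clamping and trials that start from rest. Gaussian jitter is not $\sigma$-smooth and is not covered by theorem 1. Proposition 1 is proved for the member of our class without leak, and it leaves open whether leak reduces the factor $e^{L/\sigma}$ in long trials. We also make no claim that the polynomial exponents in theorems 1 and 3 are optimal.

## Appendix A: Dynamic Synapses

A dynamic synapse has a resource $R$ and a facilitation variable $\phi$, initially $1$ and $0$. Between spikes, $\dot R=(1-R)/D$ and $\dot\phi=-\phi/F$. At a spike, put $u=U+(1-U)\phi$. The amplitude is $a=uR$. Then $R$ is replaced by $(1-u)R$, and $\phi$ by $u$.

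With at most $k$ spikes, we always have $1-u\ge(1-U)^k$. The sum of the amplitudes up to time $t$ equals

$$1-R(t)+D^{-1}\int_0^t(1-R). \tag{A.1}$$

Insert a spike at time $t$, and mark quantities without it by a superscript $0$. Suppose that $j$ spikes precede it. Just after $t$ we have $R^0-R\ge U(1-U)^{kj}$. Between spikes this difference decays with time constant $D$. At each later spike $u\ge u^0$, and so

$$(1-u^0)R^0-(1-u)R\ge(1-u^0)(R^0-R)\ge(1-U)^k(R^0-R).$$

Hence $R^0-R\ge U(1-U)^{k^2}e^{-\rho/D}\ge q$ on $[t,t+\rho]$. By expression A.1, $J(y)\ge(R^0-R)(t+y)\ge q$, as required in lemma 1.

## Appendix B: Proof of Lemma 4

Shift time so that $t=0$. Put $Y=(1-V)/\varsigma$ and $b(s)=(I(s)-\alpha)/\varsigma$. While the neuron integrates,

$$dY=-(b(s)+\alpha Y)\,ds-dW .$$

Each stretch of integration starts at $y_0=1/\varsigma$ and ends when $Y=0$ or the trial ends. There are at most $2+L/T_{\rm ref}$ stretches. Write $r=(|s|+y^2)^{1/2}$.

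**B.1 The Density Near Threshold.** We use a standard boundary estimate. Suppose that $p$ is a bounded classical solution of $p_s=\frac12p_{yy}+b_1p_y+b_2p$ on a strip $0<y<y_1$, with bounded coefficients and $p(s,0)=0$. Then, for $y\le y_1/2$ and away from the initial time, $p_y$ is bounded and Hölder continuous, with exponent $1/2$ in $y$ and $1/4$ in $s$. The constants depend only on the domain and on the bounds for $p,b_1,b_2$. This follows from the local $W^{2,1}_6$ estimate and the embedding theorem in Ladyzhenskaya, Solonnikov, and Ural'tseva (1968, chapter IV, sections 9–10, and lemma II.3.3).

First let $I$ be smooth. The density of $Y$ in one stretch, extended by zero to earlier times, solves this equation on $0<y<y_0/2$, with $b_1=b+\alpha y$ and $b_2=\alpha$. It is dominated by the gaussian density of the process without threshold. That density is uniformly bounded there, because the stretch starts at distance at least $y_0/2$.

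By the strong Markov property, the total density $p$ is a mixture of such solutions with bounded total mass. The firing rate is the flux $\nu(s)=p_y(s,0)/2$. Therefore $\nu$ is bounded, and

$$\nu(s)=\nu(0)+O(|s|^{1/4}),\qquad p(s,y)=2\nu(0)\,y+O(y\,r^{1/2})\quad(y\le y_0/4). \tag{B.1}$$

These bounds depend on $I$ only through $\bar I$. They extend to all bounded currents by approximation in $L^2$, under which the laws converge in total variation. The formula for $\mathbb EX^-$ follows at once.

For the lower bound on $\nu(0)$, compare with the constant current $\alpha$. Then $Y$ is a centered Ornstein-Uhlenbeck process, or a Brownian motion if $\alpha=0$. Its first passage time to $0$ has a positive continuous density. So a spike occurs in $[-u,0]$ with probability at least $cu$, for $u\le d/2$. The Girsanov density between the two currents has a bounded ninth moment. By Hölder's inequality, the probability under $I$ is at least $cu^{9/8}$. With equation B.1 we get $\nu(0)\ge cu^{1/8}-Cu^{1/4}$, which is positive for a small fixed $u$.

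**B.2 A Test Function.** Let $A_0(u)=\operatorname{sign}(u)\,e^{-|u|/\tau}$. Let $\varphi_v(y)=(2\pi v)^{-1/2}e^{-y^2/2v}$ for $v>0$, and $\varphi_v=0$ otherwise. A Brownian motion started at $y$ first hits $0$ at a time with density $-\partial_y\varphi_v(y)$. Define

$$\Psi(s,y)=-\int_0^\infty A_0(s+v)\,\partial_y\varphi_v(y)\,dv .$$

This bounded function satisfies $\Psi_s+\frac12\Psi_{yy}=0$ and has boundary values $A_0(s)$ for $s\ne0$. Using $\partial_y^2\varphi=2\partial_v\varphi$ and integrating by parts, we find

$$\Psi_y(s,y)=4\big[\varphi_{-s}(y)-\mathbb E\,\varphi_{\Theta-s}(y)\big], \tag{B.2}$$

where $\Theta$ has density $e^{-|u|/\tau}/2\tau$. We claim that

$$|\Psi_y|\le C\min\{r^{-1},\ \tau^2r^{-5}\}. \tag{B.3}$$

For $r^2\le\tau$, use $\varphi_{-s}(y)\le C/r$ and $\mathbb E\varphi_{\Theta-s}(y)\le C\tau^{-1/2}$. For $r^2>\tau$, expand to second order in $\Theta$ on the event $|\Theta|\le r^2/2$. There $|\partial_v^2\varphi|\le Cr^{-5}$, and the linear term has mean zero. The complementary event contributes at most $C\tau^{-1/2}e^{-r^2/4\tau}\le C\tau^2r^{-5}$. This proves the claim. Integrating it from $y$ to $\infty$ also gives $|\Psi|\le C\tau^2r^{-4}$.

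Now set

$$K(s)=-\int_0^\infty y\,\Psi_y(s,y)\,dy=\frac4{\sqrt{2\pi}}\Big[\mathbb E\sqrt{(\Theta-s)_+}-\sqrt{(-s)_+}\Big].$$

For $s>0$ this equals $\sqrt{\tau/2}\,e^{-s/\tau}$, whose integral is $\tau^{3/2}/\sqrt2$. The integral of $K$ over $(-x,\infty)$ is proportional to $\mathbb E(\Theta+x)_+^{3/2}-x^{3/2}$, which tends to $0$ as $x\to\infty$. The two bounds on $|K|$ in the lemma follow from inequality B.3.

**B.3 The Mean Update.** Apply Itô's formula to $\Psi(s,Y_s)$ on each stretch. The drift term is at most $C|s|^{-1/2}$ in absolute value, by inequality B.3, and $\Psi$ is bounded. So the martingale terms are bounded and have mean zero. The values of $\Psi$ at the start of a stretch and at the end of the trial are $O(\tau^2)$. Hence

$$\mathbb E[X^+-X^-]=-\iint(b(s)+\alpha y)\,\Psi_y\,p\;dy\,ds+O(\tau^2).$$

The region $y>y_0/4$ contributes $O(\tau^2)$. On the rest, equation B.1 gives $(b+\alpha y)p=2\nu(0)\,b(s)\,y+O(r^{3/2})$. The remainder contributes at most

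$$C\int_0^\infty r^{3/2}\min\{r^{-1},\tau^2r^{-5}\}\,r^2\,dr=O(\tau^{7/4}).$$

In the main term, extending the integration over $y$ to infinity costs $O(\tau^2)$ and leaves $2\nu(0)\int bK$. Restricting this integral to $|s|\le\sqrt\tau$ costs $O(\tau^{7/4})$. Since $\int K=0$, dropping the constant $-\alpha/\varsigma$ from $b$ costs the same. ∎
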